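\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Complexity of Exact Inference in Gaussian Graphical Models
with a Feedback Vertex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback message passing (FMP), due to Liu, Chandrasekaran, Anandkumar and Willsky, finds all means and variances of a Gaussian graphical model in $\calO(k^2n)$ time when deleting $k$ given nodes leaves a forest on $n\ge k$ nodes. Elimination along a tree decomposition, with current fast matrix multiplication, lowers this to $\calO(nk^{5/4+\epsilon})$. We give a deterministic exact algorithm, \emph{sparse FMP}, that runs in time $\calO(n+mk^{5/8+\epsilon}+k^{9/4+\epsilon})$, where $m$ counts the edges between the deleted nodes and the forest. The exponent $5/8$ becomes $1/2$ once $m$ exceeds a large power of $k$, and for $k=\calO(\log n)$ the time is $\calO((n+m)k^{\epsilon})$. We then characterize the worst-case arithmetic complexity of the problem for all $n$, $m$ and $k$. Up to a factor $k^{\epsilon}$, it equals $n+k^{\omega}$ plus the cost of one sparse matrix product, where $\omega$ is the exponent of matrix multiplication. It follows, with no hardness assumption, that sparse FMP is optimal up to this factor when $k$ is logarithmic, when $m$ is small, and when $m=nk$. Finally, if the deletion leaves a graph of treewidth $w\le k$, exact inference takes time $\calO((nw^{5/4}+m(wk)^{5/8}+k^{9/4})k^{\epsilon})$.
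\end{abstract}

\section{Introduction}

A Gaussian graphical model specifies a normal distribution through a sparse information matrix. Its users usually need an estimate and an error bar for each variable, that is, all marginal means and variances. Belief propagation (BP) supplies both in linear time on a forest. On a graph with cycles the same updates may diverge, and the variances they produce are generally wrong.

Liu, Chandrasekaran, Anandkumar and Willsky \cite{LCAW} studied models that turn into a forest when a \emph{feedback vertex set} (FVS) of $k$ nodes is deleted. Their main result \cite[Theorem~1 and Section~III-C]{LCAW} is that feedback message passing (FMP) performs exact inference in $\calO(k^2n)$ time. FMP computes one ``feedback gain'' for each pair of a feedback node and a forest node. No implementation of it can therefore run in less than $kn$ time, even if the graph has only $\calO(n)$ edges.

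This leaves three questions. Are the $kn$ gains needed? What is the true cost of exact inference with a given FVS? Can exactness be kept at low cost when the deleted nodes break only some of the cycles?

For the first question we develop \emph{sparse FMP}. Let $m$ be the number of edges between the FVS and the forest. We show that every forest has an elimination order in which the $i$th node from the end interacts with at most $4m/i$ feedback nodes. Then $\calO(m\log k)$ gains suffice, and all the expensive work can be postponed to two sparse matrix products. Table~\ref{tab} lists the resulting running times, which are proved in Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\caption{Time for all means and variances, omitting factors $k^{\epsilon}$}
\label{tab}
\begin{tabular}{lccc}
\hline
Regime & FMP \cite{LCAW} & Treewidth \cite{GS,Sol} & Sparse FMP\\
\hline
$m=\calO(n)$, $n\ge k^{13/8}$ & $nk^2$ & $nk^{5/4}$ & $nk^{5/8}$\\
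$m=\calO(n)$, $n\ge k^{C(\epsilon)}$ & $nk^2$ & $nk^{5/4}$ & $nk^{1/2}$\\
$k=\calO(\log n)$ & $nk^2$ & $nk^{5/4}$ & $n+m$\\
$m\le k^{13/8}$ & $nk^2$ & $nk^{5/4}$ & $n+k^{9/4}$\\
$m=nk$, $n=k^t$, $t\ge1$ & $nk^2$ & $nk^{5/4}$ & $nk^{1+1/(4t)}$\\
\hline
\end{tabular}
\end{table}

For the second question we give reductions in both directions between inference and sparse matrix multiplication, with the same parameters $n,m,k$ (Theorem~\ref{thm:equiv}). In three regimes this yields matching lower bounds (Corollary~\ref{cor:opt}). Elsewhere it identifies the two problems, and we do not claim that the exponents $5/8$ and $1/2$ are optimal. For the third question we replace the forest by a graph of treewidth $w$ (Theorem~\ref{thm:tw}).

The closest earlier results are the following. Liu and Willsky \cite{LW} extend the $\calO(k^2n)$ bound to the determinant. A graph with an FVS of size $k$ has treewidth at most $k+1$, so its information matrix can be factored in $\calO(nk^{\omega-1+\epsilon})$ time; see Gu and Song \cite{GS} and Solomonik \cite{Sol}. Differentiating the determinant gives the variances at the same cost. With $\omega\le 9/4$ \cite{OAIup}, this is the best earlier bound that we know. The last row of Table~\ref{tab} can also be obtained by running FMP with fast rectangular products, and our contribution in that row is the lower bound.

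We use several classical ideas. The elimination order combines the tree contraction of Miller and Reif \cite{MR} with the minimum-degree rule \cite{TW}. The backward pass is Takahashi's recurrence \cite{ET}. Splitting a sparse product into heavy and light rows is due to Yuster and Zwick \cite{YZ}; see also \cite{KSV,ABFK}. Grouping rows by short patterns follows the ``four Russians'' method \cite{ADKF}. The lower bounds follow the method of Baur and Strassen \cite{BS} for the determinant, and Musco et al.\ \cite{MNSUW} gave a related reduction from triangle detection to the trace of an inverse.

Section~\ref{sec:bg} fixes notation and lists the results we quote. Section~\ref{sec:alg} presents and analyzes sparse FMP, and Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:tw} treats sets that leave some cycles unbroken. Section~\ref{sec:end} concludes.

\section{Background}\label{sec:bg}

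\subsection{Gaussian Graphical Models and Feedback Vertex Sets}

The model has density proportional to $\exp\{-\frac12\bx'J\bx+\bh'\bx\}$, where a prime denotes transposition. The matrix $J$ is positive definite, and its off-diagonal entries vanish outside the edges of a graph $(\calV,\calE)$. We do not normalize its diagonal. \emph{Inference} means computing $\bmu=J^{-1}\bh$ and the diagonal of $P=J^{-1}$.

We are given a partition $\calV=\calF\cup\calT$ with $|\calF|=k\ge2$ and $|\calT|=n$. Except in Section~\ref{sec:tw}, $\calT$ induces a forest, so that $\calF$ is an FVS. We assume $n\ge k$, adding isolated nodes if necessary. Thus $n$ is within a factor of two of the node count used in \cite{LCAW}. Edges between $\calF$ and $\calT$ are \emph{coupling edges}, and $m\ge2$ is an upper bound on their number. The edges inside $\calF$ are arbitrary. As in \cite{LCAW}, an arithmetic operation on real numbers takes unit time. Operations on indices of logarithmic length also take unit time.

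\subsection{Feedback Message Passing}

Put $G=J_{\calT}^{-1}J_{\calT\calF}$. The marginal of $\bx_\calF$ has parameters
\begin{equation}\label{eq:schur}
\widehat J=J_\calF-J_{\calF\calT}G,\qquad
\widehat\bh=\bh_\calF-J_{\calF\calT}J_\calT^{-1}\bh_\calT,
\end{equation}
so $P_\calF=\widehat J^{-1}$ and $\bmu_\calF=P_\calF\widehat\bh$. On the forest,
\begin{equation}\label{eq:corr}
P_\calT=J_\calT^{-1}+GP_\calF G',\qquad
\bmu_\calT=J_\calT^{-1}(\bh_\calT-J_{\calT\calF}\bmu_\calF).
\end{equation}
FMP obtains the dense $n\times k$ matrix $G$ by BP and evaluates the required entries of these formulas \cite{LCAW}.

\subsection{Matrix Multiplication and Arithmetic Circuits}

Let $\omega(t)$ be the exponent of a real matrix product with dimensions $k,\lceil k^t\rceil,k$, taken in any order, and let $\omega=\omega(1)$. We write $\sM(k,N)$ for a time that suffices to multiply a $k\times N$ matrix by an $N\times k$ matrix, and also a $k\times k$ matrix by a $k\times N$ matrix. Throughout, $\theta\in(\omega,3]$ and $\epsilon\in(0,1]$ are arbitrary constants on which the $\calO$-notation may depend.

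A \emph{circuit} has binary gates $+,-,\times,\div$ and may use real constants. It computes rational functions of its inputs, and its size is the number of gates. An input point is \emph{regular} if no division by zero occurs there. Regular points are dense. We quote five results; the book \cite{BCS} covers the classical ones.

\begin{enumerate}
\item\label{r:sq} A product with dimensions $a,b,c$ takes $\calO(abc\min\{a,b,c\}^{\theta-3})$ time. The inverse and determinant of a positive definite $k\times k$ matrix take $\calO(k^\theta)$ time by recursive block elimination, which divides only by positive pivots \cite{S69}. For $\theta=3$ schoolbook arithmetic suffices. Moreover $\omega\le9/4$ \cite{OAIup}.

\item\label{r:rect} For $t\ge1$ we have $\omega(t)\le1+t+1/(4t)$ \cite[Corollary~1.2]{Uzn}. Cutting the long dimension into blocks, for every $\delta>0$ there is $C_0$ with
\begin{equation}\label{eq:long}
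\sM(s,N)=\calO\big((N+s^{C_0})s^{1+\delta}\big).
\end{equation}
This consequence goes back to Lotti and Romani \cite{LR}.

\item\label{r:bs} From a circuit of size $s$ for a function one obtains, in $\calO(s)$ time, a circuit of size $\calO(s)$ for all its first partial derivatives. Regular points remain regular \cite{BS}.

\item\label{r:taylor} Expand the outputs of a circuit of size $s$ in Taylor series at a regular point. Their linear and quadratic parts are computed from the displacement by a division-free circuit of size $\calO(s)$. In particular, divisions can be removed from a circuit for quadratic forms at a constant-factor cost \cite{S73}.

\item\label{r:rank} A division-free circuit for a bilinear map of tensor rank $r$ has at least $r/2$ \emph{nonscalar} multiplications, meaning products of two nonconstant operands \cite{S73}. The rank of $q$ independent $a\times a$ matrix products is at least $qa^\omega$ \cite{Sch}. The rank of a product with dimensions $k,\lceil k^t\rceil,k$ is at least $k^{\omega(t)}$, since a decomposition can be applied recursively.
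\end{enumerate}

Lower bounds matching the exponents in Results~\ref{r:sq} and~\ref{r:rect} have been announced in \cite{OAIlow,VW}. None of our proofs uses them.

\section{Sparse Feedback Message Passing}\label{sec:alg}

We begin with a forest that has no edges, where the structure of the problem is easiest to see. We then reduce every forest to this case.

\subsection{The Edgeless Forest Case}

Suppose $J_\calT$ is diagonal with entries $a_i$. Let $\bb_i=J_{\calF,i}$ and $\bg_i=\bb_i/a_i$. Both vectors are supported on the set $S_i$ of feedback neighbors of $i$. By \eqref{eq:schur} and \eqref{eq:corr},
\[
\widehat J=J_\calF-\sum_i\bb_i\bg_i',\qquad P_{ii}=1/a_i+\bg_i'P_\calF\bg_i .
\]
Apart from one $k\times k$ inversion, the work consists of two sparse products. One is the sum $\sum_i\bb_i\bg_i'$. The other consists of the coordinates of $P_\calF\bg_i$ that lie in $S_i$.

Forest edges can destroy this sparsity. If a path is eliminated from one end, as in BP, each node inherits the feedback neighbors of all its predecessors. The total support can then be of order $kn$ although $m=n$. We avoid this by also eliminating nodes of degree two.

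\subsection{Sparse FMP for General Graphs}

A node of $\calT$ is \emph{live} until it is removed. Each live node holds scalars $a_i$ and $\eta_i$, a set $S_i\subseteq\calF$, and a vector $\bb_i\in\mathbb R^{\calF}$ that is supported and stored on $S_i$. Initially $a_i=J_{ii}$, $\eta_i=h_i$, $\bb_i=J_{\calF,i}$, and $S_i$ is the set of feedback neighbors of $i$. Each edge of the live forest holds a weight $c_{ij}$, initially $J_{ij}$.

\emph{Step 1: Contraction.} While live nodes remain, apply the following rule.
\begin{quote}
Among the live nodes with at most two live neighbors, choose a node $i$ with smallest $|S_i|$. Let $A_i$ be its set of live neighbors. Add $S_i$ to $S_j$ for each $j\in A_i$. If $|A_i|=2$, join its two members by an edge. Remove $i$.
\end{quote}
With each removal, set $\bg_i=\bb_i/a_i$. For $j\in A_i$, set $\ell_{ij}=c_{ij}/a_i$ and update
\begin{equation}\label{eq:fw}
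a_j\leftarrow a_j-\ell_{ij}c_{ij},\qquad
\eta_j\leftarrow\eta_j-\ell_{ij}\eta_i,\qquad
\bb_j\leftarrow\bb_j-\ell_{ij}\bb_i .
\end{equation}
If $A_i=\{j,r\}$, the new edge receives the weight $c_{jr}=-\ell_{ij}c_{ir}$. The data of a removed node are kept unchanged. We number the forest nodes so that $n$ is removed first and $1$ last.

\emph{Step 2: Messages to the Feedback Nodes.} Compute
\begin{equation}\label{eq:gram}
\widehat J=J_\calF-\sum_{i=1}^n\bb_i\bg_i',\qquad
\widehat\bh=\bh_\calF-\sum_{i=1}^n\eta_i\bg_i .
\end{equation}

\emph{Step 3: Inference on the FVS.} Compute $P_\calF=\widehat J^{-1}$ and $\bmu_\calF=P_\calF\widehat\bh$.

\emph{Step 4: Messages from the Feedback Nodes.} Compute $y_{ip}=(P_\calF\bg_i)_p$ for all $i$ and all $p\in S_i$.

\emph{Step 5: Expansion.} For $i=1,\dots,n$, compute in turn
\begin{align}
\mu_i&=\eta_i/a_i-\sum_{j\in A_i}\ell_{ij}\mu_j-\sum_{p\in S_i}g_{ip}\mu_p,\label{eq:b1}\\
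P_{ip}&=-\sum_{j\in A_i}\ell_{ij}P_{jp}-y_{ip}\qquad(p\in S_i),\label{eq:b2}\\
P_{ir}&=-\sum_{j\in A_i}\ell_{ij}P_{jr}-\sum_{p\in S_i}g_{ip}P_{rp}\qquad(r\in A_i),\label{eq:b3}\\
P_{ii}&=1/a_i-\sum_{j\in A_i}\ell_{ij}P_{ij}-\sum_{p\in S_i}g_{ip}P_{ip}.\label{eq:b4}
\end{align}
The proof of Theorem~\ref{thm:main} specifies how the products in Steps~2 and~4 are evaluated.

\subsection{Correctness and Complexity of Sparse FMP}

The analysis rests on a combinatorial property of the contraction rule.

\begin{lemma}\label{lem:order}
Apply the rule of Step~1 to any forest whose nodes carry subsets of $\calF$ of total size at most $m$. Let $d_i$ be the size of the set held by the node that is removed when $i$ nodes are live. Then $d_i\le\min\{k,m,4m/i\}$. Consequently, for every integer $N\ge1$,
\begin{equation}\label{eq:sums}
\sum_i d_i=\calO(m\log k),\qquad \sum_{i>N}d_i^2\le\frac{16m^2}{N}.
\end{equation}
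\end{lemma}

\begin{IEEEproof}
A removal contracts an edge or deletes an isolated node, so the live graph remains a forest. Give node $j$ a separate token for each initial member of $S_j$, and let a removed node pass copies of its tokens to its live neighbors. The size of a set never exceeds the number of distinct tokens at its node. In particular $d_i\le m$.

We claim that the live holders of any token form the empty set, one node, or two adjacent nodes. This is true initially, and it is unaffected by the removal of a non-holder. If a holder $j$ is removed, any other holder already belongs to $A_j$. The new set of holders is therefore exactly $A_j$, and if it has two members they are now adjacent. This proves the claim. Hence the live sets always have total size at most $2m$.

A forest has at least as many leaves as nodes of degree three or more. So at least $i/2$ of the $i$ live nodes are eligible for removal, and the smallest of their sets has size at most $4m/i$.

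It follows that at most $4m/r$ nodes have $d_i\ge r$. Summing over $1\le r\le k$ gives the first bound in \eqref{eq:sums}. The second follows from $\sum_{i>N}i^{-2}\le1/N$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every positive definite $J$, sparse FMP returns the exact mean and variance of every node. It has deterministic implementations with each of the following running times:
\begin{enumerate}
\item[(a)] $\calO\big(n+mk^{(\theta-1)/2}+k^\theta\big)$, and in particular $\calO(n+mk^{5/8+\epsilon}+k^{9/4+\epsilon})$;
\item[(b)] $\calO\big(n+mk^\epsilon\sqrt{1+k/\log m}+k^{C}\big)$, where $C$ depends only on $\epsilon$;
\item[(c)] $\calO\big(nk+\sM(k,n)+k^\theta\big)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Correctness.} We show by induction that the live data are the information parameters of the marginal on $\calF$ and the live nodes. Here the block and potential on $\calF$ are understood to be \eqref{eq:gram}, with the sums restricted to the nodes removed so far. Just before $i$ is removed, the terms of the log-density that contain $x_i$ are
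\[
-\tfrac12a_ix_i^2+x_iu_i,\qquad
u_i=\eta_i-\sum_{j\in A_i}c_{ij}x_j-\bb_i'\bx_\calF .
\]
We have $a_i>0$, because marginal information matrices are positive definite. Integrating out $x_i$ replaces these terms by $u_i^2/(2a_i)$, up to a constant. Expanding the square gives \eqref{eq:fw}, the weight of the new edge, and the $i$th summands in \eqref{eq:gram}. This completes the induction, so Step~3 is exact.

The same terms give the conditional law of $x_i$:
\begin{equation}\label{eq:reg}
x_i=\eta_i/a_i-\sum_{j\in A_i}\ell_{ij}x_j-\bg_i'\bx_\calF+\xi_i ,
\end{equation}
where $\xi_i$ has mean zero and variance $1/a_i$ and is independent of $(\bx_\calF,x_1,\dots,x_{i-1})$. Taking the expectation of \eqref{eq:reg}, and then its covariances with $x_p$, $x_r$ and $x_i$, yields \eqref{eq:b1}--\eqref{eq:b4}.

The right-hand sides are available when they are needed. If $j\in A_i$, then $j<i$ and $S_i\subseteq S_j$, so $\mu_j$, $P_{jj}$ and $P_{jp}$ for $p\in S_i$ are known. If $A_i=\{j,r\}$ with $j>r$, the edge between $j$ and $r$ survives until $j$ is removed. Then $r\in A_j$, so $P_{jr}$ is known as well.

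\emph{Steps 1, 3 and 5.} Store each $S_i$, together with the numbers it indexes, in a balanced search tree. Keep the eligible nodes in $k+1$ doubly linked lists according to $|S_i|$. Scanning the lists from size zero finds the next node in $\calO(1+d_i)$ time. Its removal and its expansion take $\calO(1+d_i\log k)$ time. By \eqref{eq:sums}, Steps~1 and~5 and the computation of $\widehat\bh$ take $\calO(n+m\log^2k)$ time, of which $\calO(n+m\log k)$ operations are arithmetic. Step~3 takes $\calO(k^\theta)$ time.

\emph{Steps 2 and 4.} Fix $N\ge1$. Call node $i$ \emph{heavy} if $i\le N$ and \emph{light} otherwise. Write the heavy vectors $\bb_i$ and $\bg_i$ as the columns of two dense matrices. Their contribution to each step is then one matrix product, which costs $\calO(\sM(k,N))$.

For (a), handle each light node directly with $\calO(d_i^2)$ operations. By \eqref{eq:sums} and Result~\ref{r:sq}, the two steps cost
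\[
\calO\big(m^2/N+(N+k)k^{\theta-1}\big).
\]
The choice $N=\lceil mk^{(1-\theta)/2}\rceil$ proves (a).

For (c), take $N=n$ and use arrays of length $k$ in place of search trees. Steps~1 and~5 then take $\calO(nk)$ time.

For (b), let $\delta=\epsilon/2$ and take $C_0$ from \eqref{eq:long}. Let $s$ be the largest power of two not exceeding
\[
\max\Big\{1,\ \min\Big\{k,\ \frac{\log m}{4\log(k+1)}\Big\}\Big\},
\]
and put $N=\lceil m/\sqrt{ks}\,\rceil$. By \eqref{eq:long}, the heavy nodes cost $\calO(mk^\delta\sqrt{k/s}+k^{C_0+2})$.

For a light node with $d_i\ge1$, let $\sigma=\min\{s,2^{\lceil\log_2d_i\rceil}\}$. Split $S_i$ into $\lceil d_i/\sigma\rceil$ lists of length $\sigma$, padding the last with a dummy index at which all values are zero. Every ordered pair $(X,Y)$ of these lists defines a \emph{task} with \emph{label} $(X,Y)$. In Step~2 the task subtracts $(\bb_i)_X(\bg_i)_Y'$ from the $(X,Y)$ block of $J_\calF$. In Step~4 it adds $(P_\calF)_{XY}(\bg_i)_Y$ to $(y_{ip})_{p\in X}$.

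Encode the labels as integers in base $k+1$, and sort the tasks of all light nodes into buckets by label. If $r$ tasks share a label, then in each step they form one dense product, of cost
\[
\sM(\sigma,r)=\calO\big(r\sigma^{1+\delta}+s^{C_0+2}\big).
\]
There are at most $2(k+1)^{2s}$ possible labels. This number is $\calO(k^2)$ if $s=1$. If $s>1$, it is at most $2\sqrt m$, and $s=\calO(\log m)$. So the second terms add up to $\calO(m+k^2)$. The first terms charge node $i$ with
\[
\lceil d_i/\sigma\rceil^2\sigma^{1+\delta}=\calO\big(k^\delta(d_i+d_i^2/s)\big),
\]
since $d_i\le\sigma<2d_i$ when $d_i\le s$, and $\sigma=s$ otherwise. These bounds also cover the sorting and copying. By \eqref{eq:sums}, the charges add up to $\calO(mk^\delta(\log k+\sqrt{k/s}))$. Finally, $k/s=\calO(1+k\log k/\log m)$, and powers of $\log k$ are $\calO(k^\delta)$. This proves (b).
\end{IEEEproof}

\textbf{Remarks:}
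\begin{enumerate}
\item The algorithm also returns the covariance on every edge, and $\det J=\det\widehat J\,\prod_ia_i$.
\item With schoolbook arithmetic, (a) reads $\calO(n+mk+k^3)$.
\item Since $m$ is only an upper bound, it may be replaced by $n+m$ in (b). This gives the second and third rows of Table~\ref{tab}. On a sparse graph with $k=\lceil\log n\rceil$, the cost $\calO(n\log^2n)$ of FMP becomes $\calO(n\log^\epsilon n)$.
\end{enumerate}

\subsection{Very Large Feedback Sets}

When $k$ is close to $n$, the term $k^\theta$ dominates. For sparse graphs it can be avoided by combining \eqref{eq:corr} with Krylov variance computation \cite{SW} and random diagonal preconditioning \cite{Wie,CEK}. The next bound is $\calO(kn)$ on graphs with $\calO(n)$ edges, so on such graphs the treewidth bound is improved for every growth rate of $k$.

\begin{proposition}
A randomized algorithm that never errs performs exact inference in expected time $\calO(k(n+|\calE|))$, without fast matrix multiplication.
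\end{proposition}

\begin{IEEEproof}
For any $\bq\in\mathbb R^k$, one BP pass and two sparse matrix-vector products with blocks of $J$ give $G\bq$ and $\widehat J\bq$ in $\calO(n+|\calE|)$ time. Draw the entries of a vector $\bq_1$ and of a diagonal matrix $\Delta$ independently and uniformly from $\{1,\dots,2k^2\}$. The operator $W=\Delta\widehat J$ is self-adjoint for the inner product defined by $\widehat J$. The three-term Lanczos recurrence therefore orthogonalizes $\bq_1,W\bq_1,\dots,W^{k-1}\bq_1$ using $\calO(k)$ products with $\widehat J$ and $\calO(k^2)$ other operations. Call the resulting vectors $\bq_1,\dots,\bq_k$, and restart if one of them is zero.

Otherwise, with $\gamma_r=\bq_r'\widehat J\bq_r$, we have $P_\calF=\sum_r\bq_r\bq_r'/\gamma_r$. This gives $\bmu_\calF$ and the diagonal of $P_\calF$ without forming the matrix. Equation~\eqref{eq:corr} then gives $\bmu_\calT$ and
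\[
P_{ii}=(J_\calT^{-1})_{ii}+\sum_r(G\bq_r)_i^2/\gamma_r\qquad(i\in\calT),
\]
where BP supplies the first term.

A restart occurs exactly when $\det[\bq_1,W\bq_1,\dots,W^{k-1}\bq_1]=0$. This determinant is a polynomial of degree at most $k^2$ in the random entries. To see that it is nonzero, let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\widehat J$, and take $\Delta=\operatorname{diag}(\tau,\dots,\tau^k)$ with $\tau>\lambda_+/\lambda_-$. The $r$th smallest eigenvalue of $\Delta^{1/2}\widehat J\Delta^{1/2}$ lies in $[\lambda_-\tau^r,\lambda_+\tau^r]$. The similar matrix $W$ thus has distinct real eigenvalues, and hence a cyclic vector. By the Schwartz--Zippel lemma, a restart has probability at most $1/2$.
\end{IEEEproof}

\section{Lower Bounds and Optimality}\label{sec:low}

For a fixed graph, the means and variances are rational functions of $\bh$ and of the entries of $J$ on the nodes and edges. We bound the size of circuits for these functions. The bounds also apply to exact algorithms that use arithmetic and branch on comparisons. Indeed, if such an algorithm halts in bounded time on a nonempty open set of models, it follows a single branch on a smaller open set. That branch is a circuit for the same rational functions. The bounds therefore persist under promises such as attractiveness or walk-summability.

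\subsection{The Cost of Cliques}

\begin{proposition}\label{prop:clique}
If a graph has $q$ cliques of size $3a$ in distinct connected components, then every circuit for its variances has size $\Omega(qa^\omega)$.
\end{proposition}

\begin{IEEEproof}
Let the circuit have size $s$. Since the variances are distinct functions and none is an input, $s\ge3qa$. Let $\Lambda$ be a diagonal zero-one matrix of order $3a$ and rank $a$. The function $\sum_K\tr(\Lambda P_K)$, summed over the cliques $K$, is a sum of $qa$ variances. We have $P_K=(J_K-E_K)^{-1}$, where $E_K$ does not involve $J_K$ or the other components. Differentiating with respect to the entries of the blocks $J_K$, Result~\ref{r:bs} gives all the matrices $P_K\Lambda P_K$ with $\calO(s)$ gates. (The off-diagonal derivatives carry a harmless factor of two.)

Fix a regular point with $J$ positive definite, and perturb each block $J_K$ by its own symmetric matrix $X$. Consider one clique. Let $Q$ be the positive definite square root of $P_K$ at the fixed point, and put $Y=QXQ$ and $L=Q\Lambda Q$. After the perturbation, $P_K=Q(I+Y)^{-1}Q$, so
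\[
Q^{-1}P_K\Lambda P_KQ^{-1}=(I+Y)^{-1}L(I+Y)^{-1}.
\]
The quadratic part of this matrix is $Y^2L+YLY+LY^2$.

The constant symmetric matrix $L$ has rank $a$. Choose an orthonormal basis in which $L=\operatorname{diag}(L_1,0,0)$, with blocks of order $a$ and $L_1$ invertible. In this basis let $Y_{12}=Y_{21}'$ and $Y_{23}=Y_{32}'$ be arbitrary, and set the other blocks of $Y$ to zero. The $(1,3)$ block of the quadratic part is then $L_1Y_{12}Y_{23}$.

By Result~\ref{r:taylor}, the quadratic parts for all cliques are computed with $\calO(s)$ nonscalar multiplications. Constant linear maps on the inputs and outputs add no such multiplications. We thus obtain $q$ independent products $Y_{12}Y_{23}$, and Result~\ref{r:rank} completes the proof.
\end{IEEEproof}

Applied to disjoint cliques of size $k$, the proposition shows that inference on graphs of treewidth at most $k$ needs $\Omega(nk^{\omega-1})$ operations. A bound in terms of size and treewidth alone therefore cannot improve on the exponent in \cite{GS,Sol}.

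\subsection{Equivalence with Sparse Matrix Multiplication}

Let $\sI(n,m,k)$ be the least circuit size for inference, maximized over graphs with an FVS of size $k$, with $n$ other nodes, and with at most $m$ coupling edges. A \emph{pattern} is an $n\times k$ matrix $U$ in which at most $m$ entries are distinct variables and the rest are zero. Let $\sS(n,m,k)$ be the least circuit size for $U'U$, maximized over patterns. This is sparse matrix multiplication in its symmetric form, since a general product $X'Y$ is a block of $U'U$ for $U=[X\ \,Y]$.

\begin{theorem}\label{thm:equiv}
For all $2\le k\le n$ and $2\le m\le nk$, the quantities $\sI=\sI(n,m,k)$ and $\sS=\sS(n,m,k)$ satisfy
\[
\sI=\calO(n+\sS\log k+k^\theta),\qquad
\sS=\calO(\sI+k^\theta),\qquad
\sI=\Omega(n+k^\omega).
\]
Hence $\sI$ and $n+k^\omega+\sS$ agree up to a factor $\calO(k^\epsilon)$. The same holds if only the variances are required.
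\end{theorem}

\begin{IEEEproof}
\emph{First bound.} The contraction order depends only on the graph, so it costs no gates. Apart from the two sparse products, sparse FMP uses $\calO(n+m\log k+k^\theta)$ gates. We have $m\le2\sS$, since every variable of a pattern must enter some gate.

By Lemma~\ref{lem:order}, $d_i\le m$ and $\sum_id_i=\calO(m\log k)$. Greedy packing splits the forest nodes into $\calO(\log k)$ groups, each with total support at most $m$. Fix a group, and let $B$ and $\Gamma$ have its vectors $\bb_i'$ and $\bg_i'$ as rows. These matrices fit a common pattern $U$. By Result~\ref{r:taylor}, $U'U$ has a division-free circuit of size $\calO(\sS)$. As $\bg_i=\bb_i/a_i$, the matrix $B'\Gamma$ is symmetric, so
\[
4B'\Gamma=(B+\Gamma)'(B+\Gamma)-(B-\Gamma)'(B-\Gamma).
\]
This gives the contribution of the group to Step~2.

For symmetric $Z$, the derivatives of $\frac12\tr(ZU'U)$ with respect to the variables of $U$ are the corresponding entries of $UZ$. Apply Result~\ref{r:bs}, and then substitute $U=\Gamma$ and $Z=P_\calF$. This gives Step~4 for the group. Each group costs $\calO(\sS+k^2)$ gates, and $k^2\log k=\calO(k^\theta)$.

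\emph{Second bound.} Given a pattern $U$, make $\calF$ a clique, give $\calT$ no internal edges, and let $U$ determine the coupling edges. Thus
\[
J=\begin{bmatrix}Z&U'\\U&D\end{bmatrix},\qquad
P_\calF=H^{-1},\qquad H=Z-U'D^{-1}U,
\]
with $D$ diagonal. The variances on $\calF$ sum to $\tr H^{-1}$. Its derivative with respect to the variable $Z_{pq}=Z_{qp}$ is $-(H^{-2})_{pq}$ for $p=q$ and $-2(H^{-2})_{pq}$ for $p\ne q$. By Results~\ref{r:bs} and~\ref{r:sq}, a circuit of size $\calO(\sI+k^\theta)$ computes $H^{-2}$ and then $H^2$.

Fix a regular point $(Z_0,U_0,D_0,\bh_0)$ with $J$ positive definite. Put $U=U_0+X$, where $X$ has the given pattern, and keep the other inputs fixed. Then $H=H_0+H_1+H_2$, where $H_0$ is constant and positive definite, $H_1$ is linear in $X$, and $H_2=-X'D_0^{-1}X$. Result~\ref{r:taylor} provides the linear and quadratic parts of $H^2$, which are
\[
H_0H_1+H_1H_0\qquad\text{and}\qquad H_0H_2+H_2H_0+H_1^2 .
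\]
In an orthonormal eigenbasis of $H_0$, the map $Y\mapsto H_0Y+YH_0$ multiplies each entry by a positive constant. It can therefore be inverted with $\calO(k^\theta)$ gates. We recover $H_1$, subtract $H_1^2$ from the quadratic part, and recover $H_2$.

Finally, replacing $X$ by $D_0^{1/2}X$ turns $-H_2$ into $X'X$. This costs one gate per variable of the pattern. There are at most $2\sI$ such variables, because each affects the variances.

\emph{Third bound.} There are at least $n$ distinct outputs, none of which is an input. For $k\ge3$, apply Proposition~\ref{prop:clique} to a clique on $\calF$, with $q=1$ and $a=\lfloor k/3\rfloor$.

To combine the bounds, take $\theta\le\omega+\epsilon$. The third bound gives $k^\theta=\calO(k^\epsilon\sI)$. The second and third bounds used only the variances.
\end{IEEEproof}

\begin{corollary}\label{cor:opt}
Up to a factor $\calO(k^\epsilon)$, the complexity $\sI(n,m,k)$ equals
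\begin{enumerate}
\item[(i)] $n+m$, if $k=\calO(\log n)$;
\item[(ii)] $n+k^\omega$, if $m\le k^{(\omega+1)/2}$;
\item[(iii)] $k^{\omega(t)}$, if $m=nk$ and $n=\lceil k^t\rceil$ for a fixed $t\ge1$.
\end{enumerate}
In each case sparse FMP attains this value up to the same factor.
\end{corollary}

\begin{IEEEproof}
The upper bounds are parts (b), (a) and (c) of Theorem~\ref{thm:main}, respectively, with $\theta$ close to $\omega$ and with $n+m$ in place of $m$ in (i). The lower bounds follow from Theorem~\ref{thm:equiv}. In (i) we use $\sS\ge m/2$. In (iii), $U'U$ contains a general product with dimensions $\lfloor k/2\rfloor,n,\lfloor k/2\rfloor$. Nine such products give one with dimensions $k,n,k$. Hence $\sS=\Omega(k^{\omega(t)})$ by Results~\ref{r:taylor} and~\ref{r:rank}.
\end{IEEEproof}

\section{Exact Inference with a Pseudo-FVS}\label{sec:tw}

In the terminology of \cite{LCAW}, a set that breaks only some cycles is a \emph{pseudo-FVS}. That paper treats the remaining graph by loopy BP, so its variances on $\calT$ are approximate and its guarantees depend on convergence. When the remaining graph has small treewidth, both limitations can be removed. We apply Lemma~\ref{lem:order} to the bags of a tree decomposition and eliminate variables in blocks, as in the multifrontal method \cite{DR}.

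Recall that a tree decomposition of width $w$ is a tree of \emph{bags}, each a set of at most $w+1$ nodes. Every node and every edge lies in some bag, and the bags containing a given node form a subtree.

\begin{theorem}\label{thm:tw}
Suppose the graph on $\calT$ is given with a tree decomposition that has $\calO(n)$ bags and width $w$, where $1\le w\le k$. For every positive definite $J$, all means and variances can be computed exactly and deterministically in time
\[
\calO\big(nw^{\theta-1}+m(wk)^{(\theta-1)/2}+k^\theta\big).
\]
\end{theorem}

\begin{IEEEproof}
We have $P_{ii}=(\partial\det J/\partial J_{ii})/\det J$ and $\bmu=\frac12\nabla_{\bh}(\bh'J^{-1}\bh)$. By Result~\ref{r:bs}, it suffices to compute $\det J$ and $\bh'J^{-1}\bh$ by a sequence of operations that depends only on the graph and its decomposition and divides only by positive pivots. We do so by minimizing $\Phi(\bx)=\bx'J\bx-2\bh'\bx$ one block at a time. The minimum is $-\bh'J^{-1}\bh$.

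\emph{Coarsening.} Root the decomposition. By subdividing edges and duplicating bags, make it binary with $\calO(n)$ bags, so that each non-root bag has at most one node absent from its parent. Working upward, cut off a subtree as soon as it has at least $w$ bags, and merge every piece into one bag. In $\calO(nw)$ time this gives $\calO(n/w)$ bags $B_\alpha$ of size $\calO(w)$.

Assign each coupling edge to one bag containing its endpoint in $\calT$. Let $S_\alpha$ be the set of feedback endpoints of the edges assigned to $\alpha$. These sets have total size at most $m$. We run the rule of Step~1 on the tree of bags, so Lemma~\ref{lem:order} applies to the sizes $d_\alpha$ at removal.

\emph{Elimination.} We store the current objective as a sum of the following terms:
\begin{itemize}
\item for each live bag $\alpha$, a polynomial of degree at most two in $\bx_{B_\alpha}$, and a bilinear form in $(\bx_{B_\alpha},\bx_{S_\alpha})$;
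\item for each live edge $\alpha\beta$, a polynomial of degree at most two in $\bx_{B_\alpha\cup B_\beta}$, initially zero;
\item terms in $\bx_\calF$ alone, including a constant.
\end{itemize}
Contraction preserves the property that the live bags containing a variable are connected. When $\alpha$ is removed, let $R$ be the union of its at most two neighboring bags, and let $E=B_\alpha\setminus R$. The variables of $E$ lie in no other live bag. They therefore occur only in the terms of $\alpha$ and of its incident edges. Collect all these terms, and write the part containing $\bx_E$ as
\[
\bx_E'K_\alpha\bx_E+2\bx_E'\bu,\qquad
\bu=L_\alpha\bx_R+C_\alpha\bx_{S_\alpha}-\boldsymbol\eta_\alpha .
\]
The matrix $K_\alpha$ is positive definite, and minimizing over $\bx_E$ replaces this part by $-\bu'K_\alpha^{-1}\bu$. (If $E$ is empty there is nothing to minimize.) We store $C_\alpha$, $K_\alpha^{-1}C_\alpha$ and $\det K_\alpha$, and postpone the product $C_\alpha'K_\alpha^{-1}C_\alpha$.

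The other collected and new terms are redistributed. Those in $\bx_R$ alone go to the new edge, or to the only neighbor. Those bilinear in $(\bx_R,\bx_{S_\alpha})$ are split by rows between the neighbors, whose sets now contain $S_\alpha$. Constants and terms linear in $\bx_{S_\alpha}$ join the terms in $\bx_\calF$. This restores the stated form.

\emph{Cost.} By Result~\ref{r:sq}, a removal takes $\calO(w^\theta+d_\alpha w^{\theta-1})$ time, apart from search-tree operations that total $\calO(m\log^2k)$. At most $4m/r$ bags have $d_\alpha\ge r$, so
\[
\sum_\alpha d_\alpha\le w\cdot\calO(n/w)+\sum_{r=w+1}^k\frac{4m}{r}\le\calO(n)+4m\ln(k/w).
\]
Since $\ln(k/w)\le2(k/w)^{(\theta-1)/2}$, all removals fit within the claimed time.

It remains to form $\sum_\alpha C_\alpha'(K_\alpha^{-1}C_\alpha)$. Stack the factors of the last $N$ bags into dense matrices with $\calO(Nw)$ rows and $k$ columns, and multiply once. Handle every other bag separately, in $\calO(w^\theta+d_\alpha^2w^{\theta-2})$ time. By \eqref{eq:sums}, the total is
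\[
\calO\big((Nw+k)k^{\theta-1}+nw^{\theta-1}+m^2w^{\theta-2}/N\big).
\]
The choice $N=\lceil mw^{(\theta-3)/2}k^{(1-\theta)/2}\rceil$ gives the claimed bound. We now have $\widehat J$, and the last minimization, over $\bx_\calF$, takes $\calO(k^\theta)$ time. Finally, $\det J=\det\widehat J\,\prod_\alpha\det K_\alpha$.
\end{IEEEproof}

\textbf{Remark:} By Proposition~\ref{prop:clique}, the first and last terms of this bound cannot be lowered below $nw^{\omega-1}$ and $k^\omega$. For $m=\calO(n)$, the middle term interpolates between Theorem~\ref{thm:main}(a), at $w=1$, and the treewidth bound, at $w=k$.

\section{Conclusions and Future Directions}\label{sec:end}

Exact inference with an FVS does not require the $kn$ feedback gains of FMP. A greedy contraction of the forest leaves $\calO(m\log k)$ gains and reduces the problem to two sparse products and one $k\times k$ inversion. Conversely, any circuit for the variances can be made to compute such products. The worst-case complexity is thereby expressed, up to $k^\epsilon$, in terms of matrix multiplication, and sparse FMP is optimal in the three regimes of Corollary~\ref{cor:opt}.

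Outside those regimes we have not determined the value of $\sS(n,m,k)$. Techniques for sparse products are developing quickly \cite{ANV}, and by Theorem~\ref{thm:equiv} any polynomial improvement for $\sS$ carries over to inference wherever that term dominates. Our results count exact arithmetic operations. We have not studied rounding errors or run experiments, and the schoolbook version of sparse FMP is the natural candidate for both.

\end{document}
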